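# Sharper Rates and Nonsymmetric Scaling of a Gradient Method for Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weighted gradient method for dividing a fixed amount of a resource among the nodes of a network with smooth, strongly convex costs. Xiao and Boyd proved that it converges linearly when the weight matrix satisfies a linear matrix inequality. Under the same hypotheses we derive a new variational formula for a guaranteed asymptotic rate, which is never worse than theirs and can be much better for nonsymmetric weights. If nonseparable costs in two commodities are allowed, the formula is exact to first order in the step size.

We then show that nonsymmetric weights accelerate the method without momentum or extra variables. On a ladder with $n$ nodes and costs of condition number $\kappa$, explicit weights reduce the error by a constant factor in $O(\kappa n)$ steps. Symmetric weights need order $\kappa n^2$ steps, and the earlier theorem certifies no better order for any weights. A square-root gain in the spectral gap is possible on every connected undirected graph, provided weights may join nodes that are a (large) absolute constant number of hops apart. For graphs of bounded degree the resulting order is optimal among such weights satisfying the matrix inequality.

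**Key words:** distributed optimization, resource allocation, nonsymmetric weights, convergence rate, spectral factorization.

## 1 Introduction

Suppose that $n\ge2$ agents, placed at the nodes of a graph, must share $c$ units of a resource. Agent $i$ incurs the cost $f_i(x_i)$ when it holds $x_i$ units, so the best allocation solves

$$\begin{array}{ll}\text{minimize} & f(x)=\sum_{i=1}^n f_i(x_i)\\ \text{subject to} & \mathbf 1^Tx=c.\end{array}\tag{1}$$

Throughout, $f$ is twice continuously differentiable and

$$0\prec L\preceq\nabla^2f(x)\preceq U\quad\text{for all }x,\tag{2}$$

where $L=\mathbf{diag}(l_i)$ and $U=\mathbf{diag}(u_i)$ are known. We write $x^\star$ and $f^\star$ for the optimal point and value, and set $l=\min_i l_i$, $u=\max_i u_i$ and $\kappa=u/l$. For a complex vector $g$, the conjugate transpose is $g^*$, and $\|g\|_L^2=g^*Lg$. Eigenvalues of symmetric matrices are ordered as $\lambda_1\ge\cdots\ge\lambda_n$.

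### 1.1 The center-free algorithm and its guaranteed rate

From a feasible $x(0)$, the center-free algorithm iterates

$$x(t+1)=x(t)-W\nabla f(x(t)).\tag{3}$$

An off-diagonal weight $W_{ij}$ may be nonzero only if $(i,j)$ is an edge of the network. Let

$$D=W+W^T-W^TUW.$$

We call $W$ *admissible* if

$$\mathbf 1^TW=0,\qquad W\mathbf 1=0,\qquad D\text{ is positive definite on }\mathbf 1^\perp.\tag{4}$$

These are the hypotheses of the main theorem of Xiao and Boyd [XB06]. That theorem states that the objective decreases monotonically and that

$$f(x(t))-f^\star\le\eta(W)^t\,(f(x(0))-f^\star),\qquad \eta(W)=1-\lambda_{n-1}(L^{1/2}DL^{1/2}).\tag{5}$$

The bound (5) charges every step with the least progress that a single step can make. A nonsymmetric $W$ can rotate the error away from the directions of slow progress, and (5) does not register this. Our aim is to measure the effect for general costs, and then to choose weights that exploit it.

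### 1.2 Previous work

Center-free algorithms originate with Ho, Servi and Suri [HSS80]. Continuous-time versions on balanced directed graphs are treated in [CC15]. For symmetric $W$, the iteration (3) is gradient descent in another inner product, and its exact worst-case rate follows from Taylor, Hendrickx and Glineur [THG18]; see also [UV22] and §2.1.

Faster methods have been obtained by adding memory to (3) [GSJ13, NOS18, YRK+25]. The best of these need $O(\sqrt{\kappa/\lambda}\,\log(1/\epsilon))$ communication rounds, where $\lambda$ is the normalized spectral gap of the graph. We keep the memoryless, feasible and monotone iteration (3). With weights of bounded range we match their dependence on $\lambda$. We do not match their dependence on $\kappa$, and §4.1 shows that no admissible weights can.

Our Lyapunov function is the cost plus a quadratic form. Such functions and the associated frequency-domain tests are classical in absolute stability theory, and are applied to optimization in [LRP16, TVL18, Gan22]. Those methods can certify a rate numerically for a given matrix. What we add is a formula valid for every admissible $W$, with a dimension-free prefactor and with converse results. Skew-symmetric perturbations of gradient flows are studied for quadratic costs in [LNP13] and with auxiliary variables in [DSZ23]. The preprint [ACD26] treats a different property of the flow, contraction in a fixed metric, and gives closed-form rates when the symmetric and skew parts commute.

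Our weights draw on the acceleration of Markov chains by lifting [DHN00, CLP99], which was applied to averaging in [JSS10]. The product of two reflections in §3 is borrowed from Szegedy's quantum walk [Sze04], and the splitting used to estimate it follows hypocoercivity theory [DMS15, EL26]. Lifting concerns linear dynamics on an enlarged state space. Here the dynamics are nonlinear, and each node holds only its own resource. In §4.2 we use sparsifiers of constant arboricity, whose existence is due to Chu, Cohen, Pachocki and Peng [CCPP18].

### 1.3 Outline

In §2 we prove the new rate and two converse results. In §3 we build nonsymmetric weights from a pair of partitions of the nodes. In §4 we give lower bounds for all admissible weights, and find suitable partitions on an arbitrary connected graph. Ladders and tori are worked out in §5. General equality constraints are covered in §6, and §7 concludes.

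## 2 A sharper convergence rate

For admissible $W$, define

$$\gamma(W)=\min_{g\in\mathbf C^n,\ \mathbf 1^Tg=0,\ g\ne0}\ \frac{(g^*Dg)\,\|Wg\|_L^2}{|g^*Wg|^2}.\tag{6}$$

The denominator does not vanish, since $2\,\mathrm{Re}\,g^*Wg\ge g^*Dg>0$. Note that $g$ ranges over complex vectors.

**Theorem 1** *Let $W$ be admissible and let $f$, separable or not, satisfy (2). Then the iterates of (3) are feasible, $f(x(t))$ is nonincreasing, and for all $s\in(0,1)$ and $t\ge0$,*

$$f(x(t))-f^\star\le\frac{1+s}{1-s}\,\bigl(1-s\gamma(W)\bigr)^t\,(f(x(0))-f^\star).\tag{7}$$

*In particular, $\limsup_{t\to\infty}(f(x(t))-f^\star)^{1/t}\le1-\gamma(W)$. Moreover,*

$$0\le1-\gamma(W)\le\eta(W).\tag{8}$$

The ratio $\gamma(W)/(1-\eta(W))$ is unbounded: for the ladder weights of §5 it grows at least linearly in $n$.

To prepare the proof we eliminate the constraint. Let $m=n-1$, and let the columns of $Z$ be an orthonormal basis of $\mathbf 1^\perp$. Put $x(t)=x^\star+Ze(t)$ and $\varphi(e)=f(x^\star+Ze)-f^\star$. Replace $W,L,U,D$ by $Z^TWZ$, $Z^TLZ$, $Z^TUZ$, $Z^TDZ$, keeping their names. By (4), in these *reduced coordinates*

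$$e(t+1)=e(t)-W\nabla\varphi(e(t)),\qquad L\preceq\nabla^2\varphi\preceq U,\qquad\min\varphi=\varphi(0)=0.\tag{9}$$

Also $D=W+W^T-W^TUW\succ0$, so $W$ is invertible. The minimum in (6) now runs over all nonzero $g\in\mathbf C^m$.

The next lemma has a parameter $\beta$ that is needed only in §2.2.

**Lemma 1** *Let $s,\delta\in(0,1)$ and $\beta\ge0$, and suppose that $\alpha=s-\beta s^2$ satisfies $\alpha>0$ and $\alpha+\beta\le1$. If*

$$g^*Dg+\delta\beta\|g\|_{U^{-1}}^2\ \ge\ \frac{\delta\,|g^*Wg|^2}{\alpha\,\|Wg\|_L^2}\qquad\text{for all nonzero }g\in\mathbf C^m,\tag{10}$$

*then the iterates (9) satisfy $\varphi(e(t))\le\frac{1+s}{1-s}(1-\delta)^t\varphi(e(0))$.*

**Proof.** Let $\rho=\sqrt{1-\delta}$. For $x,y\in\mathbf C^m$ put $g=W^{-1}(x-y)$, and define the Hermitian form

$$q(x,y)=g^*Dg-\delta\left(2\,\mathrm{Re}\,g^*x-\alpha\|x\|_L^2-\beta\|g\|_{U^{-1}}^2\right).$$

We first show that

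$$q(x,zx)\ge0\qquad\text{for all }x\in\mathbf C^m,\ z\in\mathbf C.\tag{11}$$

This is clear if $g=0$. Otherwise $Wg=(1-z)x$ is a nonzero multiple of $x$, so $|g^*Wg|/\|Wg\|_L=|g^*x|/\|x\|_L$. Then (10) gives

$$q(x,zx)\ge\delta\left(\frac{|g^*x|^2}{\alpha\|x\|_L^2}-2|g^*x|+\alpha\|x\|_L^2\right)\ge0.$$

Next we construct the quadratic part of the Lyapunov function. We use the matrix Fejér–Riesz theorem [Ros68]: if $R_0+\omega R_1+\bar\omega R_1^*\succeq0$ whenever $|\omega|=1$, then there are square matrices $A_0,A_1$ with $R_0=A_0^*A_0+A_1^*A_1$ and $R_1=A_0^*A_1$.

Write $q(x,y)=x^*B_{11}x+2\,\mathrm{Re}\,x^*B_{12}y+y^*B_{22}y$. By (11) with $z=\rho\omega$, the theorem applies to $R_0=B_{11}+\rho^2B_{22}$ and $R_1=\rho B_{12}$. With $Q=B_{22}-\rho^{-2}A_1^*A_1$, expanding both sides gives

$$q(x,y)+\rho^2x^*Qx-y^*Qy=\|A_0x+\rho^{-1}A_1y\|^2\ge0.\tag{12}$$

We use (12) only for real $x,y$, so we may replace $Q$ by its real part, which is symmetric.

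We claim that

$$-sL\preceq Q\preceq sL.\tag{13}$$

Taking $y=x$ in (12) gives $Q\preceq\alpha L\preceq sL$. For the lower bound, let $A=I-sWL$ and take $y=Ax$ with $x\in\mathbf C^m$ nonzero, so that $g=sLx$. Since $LU^{-1}L\preceq L$,

$$2\,\mathrm{Re}\,g^*x-\alpha\|x\|_L^2-\beta\|g\|_{U^{-1}}^2\ge(2s-\alpha-\beta s^2)\|x\|_L^2=s\|x\|_L^2.$$

Since $sL\prec U$,

$$g^*Dg<2\,\mathrm{Re}\,g^*Wg-s\|Wg\|_L^2=s\|x\|_L^2-s\|Ax\|_L^2.$$

Together these give

$$q(x,Ax)<\rho^2s\|x\|_L^2-s\|Ax\|_L^2.\tag{14}$$

Applying (11) and (14) to eigenvectors shows that the spectral radius of $A$ is less than $\rho$. Applying (12) and (14) to real $x$ shows that $A^T(sL+Q)A\preceq\rho^2(sL+Q)$. Hence

$$sL+Q\succeq\rho^{-2k}(A^k)^T(sL+Q)A^k$$

for every $k$. The right side tends to zero, which proves (13).

Finally, let $x$ be real, $g=\nabla\varphi(x)$ and $y=x-Wg$. Then

$$2\varphi(y)\le2\varphi(x)-g^TDg,\qquad 2\varphi(x)\le2g^Tx-\|x\|_L^2,\qquad 2\varphi(x)\le2g^Tx-\|g\|_{U^{-1}}^2.$$

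The first two inequalities follow from Taylor's theorem at $x$. For the third, note that $x$ minimizes $\varphi(v)-g^Tv$, and compare with $v=U^{-1}g$, using $2\varphi(v)\le\|v\|_U^2$. Because $\alpha+\beta\le1$, the last two inequalities imply $2\varphi(x)\le2g^Tx-\alpha\|x\|_L^2-\beta\|g\|_{U^{-1}}^2$. Therefore

$$2\varphi(y)-2\rho^2\varphi(x)\le-g^TDg+2\delta\varphi(x)\le-q(x,y).$$

By (12), the function $\Phi(x)=\varphi(x)+\frac12x^TQx$ satisfies $\Phi(y)\le\rho^2\Phi(x)$. By (13) and $\|x\|_L^2\le2\varphi(x)$, we have $(1-s)\varphi\le\Phi\le(1+s)\varphi$. The lemma follows. $\square$

**Proof of Theorem 1.** Feasibility follows from $\mathbf 1^TW=0$, and monotonicity from the inequality $2\varphi(y)\le2\varphi(x)-g^TDg$ above.

Put $w=g^*Wg$ and $a=\|Wg\|_L^2$. Then $g^*Dg\le2|w|-a$ and $a(2|w|-a)\le|w|^2$, so $\gamma(W)\le1$.

For the other half of (8), use the original coordinates. The ratio in (6) does not change when a multiple of $\mathbf 1$ is added to $g$, so we may normalize by $\mathbf 1^TL^{-1}g=0$ instead. Then $L^{-1/2}g$ is orthogonal to the null vector $L^{-1/2}\mathbf 1$ of $L^{1/2}DL^{1/2}$, and so $g^*Dg\ge(1-\eta(W))\|g\|_{L^{-1}}^2$. The Cauchy–Schwarz inequality $|w|^2\le a\|g\|_{L^{-1}}^2$ now gives $\gamma(W)\ge1-\eta(W)>0$.

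Lastly, (10) holds with $\beta=0$, $\alpha=s$ and $\delta=s\gamma(W)$, by the definition (6). Lemma 1 yields (7), and letting $s\to1$ gives the asymptotic rate. $\square$

### 2.1 Symmetric weights

If $W$ is symmetric and admissible, the substitution $e=W^{1/2}v$ turns (9) into gradient descent with unit step. In the original coordinates, [THG18, Theorem 3.3] then gives the rate

$$\max\left\{\bigl(1-\lambda_{n-1}(L^{1/2}WL^{1/2})\bigr)^2,\ \bigl(1-\lambda_1(U^{1/2}WU^{1/2})\bigr)^2\right\}.$$

It is attained by a quadratic with Hessian $L$ or $U$, so it cannot be improved. The gain from Theorem 1 over known results lies in nonsymmetric weights, which can outperform every symmetric choice (§4, §5).

### 2.2 Converse results

Both results of this subsection are stated in reduced coordinates, and both use costs that need not be separable. The first concerns small steps.

**Proposition 1** *Let $W+W^T\succ0$ and $L\succ0$, and let $\gamma_0$ be given by (6) with $W+W^T$ in place of $D$. For each $\tau>1$ there are a quadratic $\varphi$ on $\mathbf R^m\times\mathbf R^m$, with Hessian at least $\mathbf{diag}(L,L)$, and a point $e(0)\ne0$ with the following property. For every $h>0$, the iteration with weights $\mathbf{diag}(hW,hW)$ satisfies*

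$$\varphi(e(t+1))\ge(1-\tau h\gamma_0)\,\varphi(e(t))\qquad\text{for all }t.$$

**Proof.** Let $g$ attain $\gamma_0$, and put $w=g^*Wg$, $\nu=|w|^2/\|Wg\|_L^2$, $\mu=\tau w/\nu$ and $x=Wg/\mu$. Then

$$2\,\mathrm{Re}\,\mu=\tau\gamma_0,\qquad g^*x=\nu/\tau,\qquad\|x\|_L^2=\nu/\tau^2.$$

Thus $v=g-Lx$ has $v^*x>0$. The Hermitian matrix $H=L+vv^*/(v^*x)$ satisfies $H\succeq L$ and $Hx=g$, so $WHx=\mu x$. Identify $\mathbf R^m\times\mathbf R^m$ with $\mathbf C^m$, and take $\varphi(e)=e^*He/2$ and $e(0)=x$. Each step multiplies $\varphi$ by $|1-h\mu|^2\ge1-\tau h\gamma_0$. $\square$

To compare this with Theorem 1, fix a real $U\succeq H$. Then $\gamma(hW)=h\gamma_0-O(h^2)$ as $h\to0$. Doubling $W,L,U$ into two equal diagonal blocks leaves the minimum (6) unchanged, by the Cauchy–Schwarz inequality over the blocks. So for every such $W$ and $L$, no coefficient larger than $\gamma_0$ is valid for all smooth two-commodity costs.

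The second result needs neither a limit nor a second commodity. It assumes

$$W+W^T\succeq2W^TUW,\tag{15}$$

which holds after any admissible $W$ is halved. It says that whenever Lemma 1 fails to certify a rate, some quadratic is slow, provided the lower curvature bound is relaxed by an absolute constant.

**Theorem 2** *Let $W$ be admissible and satisfy (15), and let $0<\delta<1$. Then at least one of the following holds.*

*(a) For every $\varphi$ as in (9) and every $e(0)$, we have $\varphi(e(t))\le3(1-\delta)^t\varphi(e(0))$ for all $t$.*

*(b) There is a real symmetric $H$ with $L/384\preceq H\preceq U$ such that $I-WH$ has an eigenvalue $z$ with $|z|^2>1-\delta/4$.*

**Proof.** Take $s=1/2$, $\beta=2/3$ and $\alpha=1/3$ in Lemma 1. If (10) holds, we get (a). Otherwise let $g$ violate (10), and put

$$w=g^*Wg,\qquad a=\|Wg\|_L^2,\qquad b=\|g\|_{U^{-1}}^2,\qquad\nu=|w|^2/a.$$

By (15), $g^*Dg\ge\mathrm{Re}\,w>0$. Hence $\mathrm{Re}\,w<3\delta\nu$ and $b<9\nu/2$. We will find $p>0$ and real matrices $X,G$, with one or two columns, such that

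$$G^TX=X^TG\succeq pI,\qquad\mathbf{Tr}\,X^TLX\le4p,\qquad\mathbf{Tr}\,G^TU^{-1}G\le18p.\tag{16}$$

Suppose first that $\mathrm{Re}\,w\le|w|/2$. Let $\mu=w/\nu$ and $x=Wg/\mu$, so that $\mathrm{Re}\,\mu<3\delta$ and $g^*x=\|x\|_L^2=\nu$. Take $X=[\mathrm{Re}\,x\ \ \mathrm{Im}\,x]$ and $G=[\mathrm{Re}\,g\ \ \mathrm{Im}\,g]$. Since $g^*x$ is real, $G^TX$ is symmetric, with eigenvalues $(\nu\pm|g^Tx|)/2$. With $S=(W+W^T)/2\succ0$ we have

$$|g^TWg|=|g^TSg|\le g^*Sg=\mathrm{Re}\,w.$$

Hence $|g^Tx|\le\nu/2$, and (16) holds with $p=\nu/4$.

Suppose next that $\mathrm{Re}\,w>|w|/2$. Let $\mu=|w|/\nu<6\delta$. Then

$$a/\mu+\tfrac29\mu b<2|w|<4\,\mathrm{Re}\,w.$$

Each of $a$, $b$ and $\mathrm{Re}\,w$ is the sum of its values at $\mathrm{Re}\,g$ and $\mathrm{Im}\,g$. So one of these two real vectors, which we call $G$, satisfies

$$\|WG\|_L^2/\mu+\tfrac29\mu\|G\|_{U^{-1}}^2<4G^TWG.$$

Now (16) holds with $X=WG/\mu$ and $p=G^TWG/\mu$.

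In both cases put $R=G-LX/8$. By (16), $R^TX$ is symmetric and $R^TX\succeq(p/2)I$. Also $\|U^{-1/2}R\|\le(\sqrt{18}+\frac14)\sqrt p\le\frac92\sqrt p$. Therefore

$$H_0=L/8+R(R^TX)^{-1}R^T$$

satisfies $H_0X=G$ and $L/8\preceq H_0\preceq(\frac18+\frac{81}2)U\preceq48U$. The identity $H_0X=G$ makes $\mu$ an eigenvalue of $WH_0$. Take $H=H_0/48$ and $z=1-\mu/48$. Then $|z|^2\ge1-\mathrm{Re}\,\mu/24>1-\delta/4$. $\square$

## 3 Simple nonsymmetric weight selections

Take two partitions of the nodes into blocks. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections that average a vector over the blocks of each partition, and let $J_k=2\Pi_k-I$ be the corresponding reflections. Suppose that $0<\sigma\le1$ and

$$2\|(I-\Pi_2)v\|\ge\sigma\|v\|\qquad\text{whenever }\Pi_1v=v\text{ and }\mathbf 1^Tv=0.\tag{17}$$

We define the *reflection weights* by

$$W=\frac1{3u}\Bigl(I-J_2J_1+\sigma(I-\Pi_1)\Bigr).\tag{18}$$

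Multiplying by $W$ takes two block averages. If the blocks of the two partitions have diameters at most $r_1$ and $r_2$ in the graph metric, then $W_{ij}=0$ for nodes more than $r_1+r_2$ hops apart.

**Proposition 2** *Under (17), the weights (18) are admissible, satisfy (15), and have $\gamma(W)\ge\sigma/(120\kappa)$.*

**Proof.** Let $T=I-J_2J_1$ and $M=3uW=T+\sigma(I-\Pi_1)$. Both $M$ and $M^T$ annihilate $\mathbf 1$. Since $J_2J_1$ is orthogonal and $J_1^2=I$,

$$T+T^T=T^TT=TT^T,\qquad J_1TJ_1=T^T.$$

Hence $J_1$ commutes with $T^TT$ and anticommutes with $K=(T-T^T)/2$.

Let $g\in\mathbf C^n$ be nonzero with $\mathbf 1^Tg=0$, and split it into $g_0=\Pi_1g$ and $g_1=g-g_0$. We have $Tg_0=2(I-\Pi_2)g_0$, so the commutation and (17) give

$$\|Tg\|\ge\|Tg_0\|\ge\sigma\|g_0\|.\tag{19}$$

Put $w=g^*Mg$, $b=\|Mg\|$ and

$$\xi=\mathrm{Re}\,w=\tfrac12\|Tg\|^2+\sigma\|g_1\|^2.$$

By (19), $\xi>0$. We also have $\sigma\|g_1\|^2\le\xi\le b\|g\|$ and $\|Tg\|\le b+\sigma\|g_1\|$. Using (19) again,

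$$\sigma^2\|g\|^2\le\|Tg\|^2+\sigma^2\|g_1\|^2\le2b^2+3\sigma^2\|g_1\|^2\le2b^2+3b\sigma\|g\|.$$

This quadratic inequality forces $\sigma\|g\|\le4b$. In turn,

$$\sigma\xi\le4b^2,\qquad\sigma\|g_1\|\le2b,\qquad\|Tg\|\le3b.$$

The anticommutation gives $g_0^*Kg_0=g_1^*Kg_1=0$, and normality of $T$ gives $\|Kg_0\|\le\|Tg_0\|\le3b$. So $|\mathrm{Im}\,w|=|g^*Kg|\le6b\|g_1\|$, and

$$|w|^2\le\xi^2+36b^2\|g_1\|^2\le40\,\xi b^2/\sigma.\tag{20}$$

By the Cauchy–Schwarz inequality, $b^2\le(\|Tg\|+\sigma\|g_1\|)^2\le(2+\sigma)\xi\le3\xi$. Hence

$$\|Wg\|_U^2\le\frac{b^2}{9u}\le\frac{\xi}{3u}=\mathrm{Re}\,g^*Wg.$$

This proves (15), and also $g^*Dg\ge\xi/(3u)>0$. By (20), the ratio in (6) is at least

$$\frac{\xi}{3u}\cdot\frac{lb^2}{|w|^2}\ge\frac{\sigma}{120\kappa}.\qquad\square$$

## 4 Optimal scaling of the center-free algorithm

In this section and the next, $L=lI$ and $U=uI$. Let $N(W)$ be the least $t$ such that

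$$f(x(t))-f^\star\le\tfrac14\,(f(x(0))-f^\star)$$

for every separable $f$ satisfying (2) and every feasible $x(0)$. Theorem 1 with $s=1/2$ gives

$$N(W)\le\lceil5/\gamma(W)\rceil.\tag{21}$$

For a connected undirected graph $\mathcal G$, let $\theta(\mathcal G)$ be the smallest positive eigenvalue of its unweighted Laplacian.

### 4.1 Limits on all admissible weights

The following bounds use a test vector that $W$ nearly annihilates, as is done for Markov chains in [Cha23, EL26].

**Proposition 3** *Let $W$ be admissible and supported on a connected undirected graph $\mathcal G$, and let $\theta=\theta(\mathcal G)$. Then*

$$1-\eta(W)\le\frac{2\theta}{\kappa},\qquad N(W)\ge\frac{\kappa}{\sqrt{8\theta}}.$$

*If $W$ is symmetric, then $N(W)\ge\kappa/(2\theta)$.*

**Proof.** Since $(I-uW)^T(I-uW)=I-uD$, we have $\|I-uW\|\le1$. Consequently $\sum_{j\ne i}W_{ij}^2\le u^{-2}$ for each $i$, and $\|I-lW\|\le1$ by convexity of the norm.

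Let $v\perp\mathbf 1$ be a unit Laplacian eigenvector for $\theta$. From $(Wv)_i=\sum_{j\ne i}W_{ij}(v_j-v_i)$ and the Cauchy–Schwarz inequality, $\|Wv\|\le\sqrt{2\theta}/u$. Summing over undirected edges,

$$v^TWv=-\frac12\sum_{\{i,j\}}(W_{ij}+W_{ji})(v_i-v_j)^2\le\theta/u.$$

Thus $1-\eta(W)\le l\,v^TDv\le2\theta/\kappa$. If $W$ is symmetric, the same estimate shows that it has a unit eigenvector $v'\perp\mathbf 1$ with $\|Wv'\|\le\theta/u$.

Now take $f_i(x_i)=\frac l2(x_i-c/n)^2$ and $x(0)=x^\star+v$. Then $x(t)-x^\star=(I-lW)^tv$, and telescoping gives $\|x(t)-x(0)\|\le tl\|Wv\|$. Reducing the objective error by a factor of four requires $\|x(t)-x^\star\|\le1/2$, and hence $t\ge1/(2l\|Wv\|)$. This is the general bound. For symmetric $W$, use $v'$ in place of $v$. $\square$

### 4.2 Weight design on an arbitrary graph

On a tree, every admissible $W$ is symmetric. Indeed, $W-W^T$ is skew-symmetric with zero row sums, and removing leaves one at a time shows that it vanishes. A speedup valid for all graphs therefore needs longer links. Let $\mathcal G^r$ be the graph joining nodes at distance at most $r$ in $\mathcal G$.

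**Theorem 3** *There are absolute constants $r$ and $c_1>0$ with the following property. Let $\mathcal G$ be a connected undirected graph. Let $p_{ij}=p_{ji}\ge0$ be weights on its edges with $\sum_jp_{ij}\le1$ for each $i$, and let $\lambda>0$ satisfy*

$$\sum_{\{i,j\}}p_{ij}(v_i-v_j)^2\ge\lambda\|v\|^2\qquad\text{for all }v\perp\mathbf 1.$$

*Then some admissible $W$ supported on $\mathcal G^r$ has $\gamma(W)\ge c_1\sqrt\lambda/\kappa$.*

*If $\mathcal G$ has maximum degree at most $\Delta$, then among admissible $W$ supported on $\mathcal G^r$,*

$$\min_WN(W)=\Theta\!\left(\frac{\kappa}{\sqrt{\theta(\mathcal G)}}\right),\qquad\min_{W=W^T}N(W)=\Omega\!\left(\frac{\kappa}{\theta(\mathcal G)}\right),\qquad\sup_W\,(1-\eta(W))=O\!\left(\frac{\theta(\mathcal G)}{\kappa}\right),$$

*with constants depending only on $\Delta$.*

**Proof.** We use the following consequence of [MSS15], proved in [NOU16, Lemma 2]. There are absolute constants $0<c_0\le C_0$ such that, whenever finitely many unit vectors $\psi_i$ have $\sum_i\psi_i\psi_i^*$ equal to a positive multiple of $I$, some subfamily $F$ satisfies

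$$c_0I\preceq\sum_{i\in F}\psi_i\psi_i^*\preceq C_0I.\tag{22}$$

We take $C_0$ to be an integer, and set $k=C_0+1$, $\Lambda=2kC_0$ and $r=20k+2$. We will construct two partitions satisfying (17) with $\sigma=\sqrt{c_0\lambda/\Lambda}$. This number is at most one, since $\lambda\le2$. If $n<2k$, let each partition have a single block, so that (17) is trivial. From now on assume $n\ge2k$.

*The first partition.* Choose a maximal set of centers at pairwise distances greater than $2k$, and assign each node to a nearest center. Each resulting cell has diameter at most $4k$. It contains the ball of radius $k$ about its center, and so has at least $k$ nodes. Split each cell into blocks of between $k$ and $2k-1$ nodes, and mark one node in each block as its *hub*. These blocks define $\Pi_1$.

*A sparse graph on the blocks.* This step rederives the form of the result of [CCPP18] that we need. Round each $p_{ij}$ down to a rational number at least half as large. For distinct blocks $A,B$, put $q_{AB}=\sum_{i\in A,\,j\in B}p_{ij}$. Let $\mathcal L$ be the Laplacian of this weighted graph on the blocks, which is connected. If $v\perp\mathbf 1$ takes the value $y_A$ on each block $A$, then

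$$y^T\mathcal Ly\ge\tfrac\lambda2\|v\|^2.\tag{23}$$

For an edge $e$ with $q_e>0$, let $b_e$ be its signed incidence vector, and put

$$R_e=b_e^T\mathcal L^\dagger b_e,\qquad\psi_e=(\mathcal L^\dagger)^{1/2}b_e/\sqrt{R_e},$$

where $\mathcal L^\dagger$ is the pseudoinverse. The $\psi_e$ are unit vectors, and $\sum_eq_eR_e\psi_e\psi_e^T$ is the identity on the range of $\mathcal L$. The coefficients $q_eR_e$ are rational, so we can repeat each $\psi_e$ in proportion to its coefficient and apply (22) on that range. We obtain a multiset $F$ of edges with

$$c_0\,y^T\mathcal Ly\le\sum_{e\in F}\frac{(b_e^Ty)^2}{R_e}\le C_0\,y^T\mathcal Ly\qquad\text{for all }y.\tag{24}$$

Taking $y$ to be the indicator of a block $B$ gives

$$\sum_{e\in F,\ e\ni B}1/R_e\le C_0|B|\le\Lambda.\tag{25}$$

If a submultiset $F'$ of $F$ touches $j$ blocks, its vectors span a space of dimension at most $j$. The upper bound in (22) then gives $|F'|=\mathbf{Tr}\sum_{e\in F'}\psi_e\psi_e^T\le C_0j$. Each block has at least $C_0$ nodes besides its hub. By Hall's marriage theorem, we can therefore assign to the edges $e\in F$ distinct non-hub nodes $z_e$, each lying in one of the two end blocks of $e$. We call the other end block the *head* of $e$.

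*The second partition.* For each block $B$, with hub $h$, let $Y_B$ consist of $h$ and all nodes $z_e$ for which $e$ has head $B$. These sets are disjoint. Together with the remaining nodes, taken as singletons, they define $\Pi_2$. Every node of $Y_B$ is within $8k+1$ hops of $h$. So the weights (18) are supported on $\mathcal G^r$.

Let $v$ and $y$ be as in (23), and let $\bar v$ be the mean of $v$ on $Y_B$. By (25), with sums over the edges whose head is $B$,

$$\sum_e\frac{(b_e^Ty)^2}{R_e}=\sum_e\frac{(v_{z_e}-v_h)^2}{R_e}\le2\sum_e\frac{(v_{z_e}-\bar v)^2+(v_h-\bar v)^2}{R_e}\le2\Lambda\sum_{i\in Y_B}(v_i-\bar v)^2.$$

Summing over $B$ and using (23) and (24), we get

$$\tfrac12c_0\lambda\|v\|^2\le2\Lambda\|(I-\Pi_2)v\|^2.$$

This is (17). Proposition 2 now proves the first claim, with $c_1=\sqrt{c_0/\Lambda}/120$.

*Bounded degree.* Take $p_{ij}=1/\Delta$ on every edge, so that $\lambda=\theta(\mathcal G)/\Delta$. Then (21) gives the upper bound on $\min_WN(W)$. Next, route each edge of $\mathcal G^r$ along a shortest path of $\mathcal G$. The paths have length at most $r$, and the number of them through any one edge is bounded in terms of $\Delta$ and $r$. The Cauchy–Schwarz inequality along each path gives $\theta(\mathcal G^r)=O(\theta(\mathcal G))$. The remaining claims follow from Proposition 3 applied to $\mathcal G^r$. $\square$

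## 5 Two examples

**Ladders.** Let $n\ge6$ be even. The ladder has rungs $\{2j-1,2j\}$ and rails $\{i,i+2\}$. Take the partitions

$$\{1,2\},\{3,4\},\dots,\{n-1,n\}\qquad\text{and}\qquad\{1\},\{2,3\},\dots,\{n-2,n-1\},\{n\}.$$

Then $J_2J_1$ is the permutation matrix of the cycle

$$1\to3\to\cdots\to n-1\to n\to n-2\to\cdots\to2\to1.$$

So the weights (18) use only edges of the ladder itself. They combine a circulation around the boundary with a weak exchange across the rungs, as in the chain of [DHN00].

The eigenvalues of an $n$-cycle give $\|(I-J_2J_1)v\|\ge2\sin(\pi/n)\|v\|$ for $v\perp\mathbf 1$. Hence (17) holds with $\sigma=2\sin(\pi/n)$. The ladder is the product of an edge and a path with $n/2$ nodes, so $\theta=\sigma^2$. Propositions 2 and 3 and the bound (21) give Table 1.

| quantity | proved bound | order |
|---|---|---|
| $1/(1-\eta(W))$, any admissible $W$ | at least $\kappa/(2\sigma^2)$ | $\kappa n^2$ |
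| $N(W)$, any symmetric admissible $W$ | at least $\kappa/(2\sigma^2)$ | $\kappa n^2$ |
| $N(W)$, reflection weights | at most $\lceil600\kappa/\sigma\rceil$ | $\kappa n$ |
| $N(W)$, any admissible $W$ | at least $\kappa/(\sqrt8\,\sigma)$ | $\kappa n$ |

Table 1: Bounds for weights supported on the ladder with $n$ nodes.

The first row applies in particular to the weights produced by the semidefinite program of [XB06], which minimizes $\eta(W)$.

**Tori.** On $(\mathbf Z/k\mathbf Z)^d$ with $k\ge12$ even, partition the nodes into cubes of side two. Shift this partition by $(1,\dots,1)$ to get the second one. A vector that is constant on the first cubes is a function on $(\mathbf Z/(k/2)\mathbf Z)^d$. Averaging over the shifted cubes multiplies its Fourier mode of frequency $\omega$ by a number of modulus $\prod_j|\cos(\omega_j/2)|$. For nonconstant modes this is at most $\cos(2\pi/k)$.

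So (17) holds with $\sigma=2\sin(2\pi/k)$, and $N(W)=O(\kappa k)$ with a constant independent of $d$. These weights join only nodes that differ by at most two in each coordinate.

## 6 Extensions

Lemma 1 uses neither separability nor the form of the constraint. Consider minimizing $f$ subject to $Ax=b$, where (2) holds with arbitrary positive definite $L$ and $U$. Suppose that $AW=0$, $WA^T=0$, and $D$ is positive definite on the nullspace of $A$. Taking $Z$ to be an orthonormal basis of that nullspace leads again to (9). So (7) and Theorem 2 hold, with the minimum in (6) taken over nonzero complex $g$ with $Ag=0$.

The choice $A=[I\ \cdots\ I]$ covers several commodities at each node.

## 7 Conclusions

We have sharpened the guaranteed asymptotic rate of the center-free algorithm from $\eta(W)$ to $1-\gamma(W)$, with no change to the algorithm or its hypotheses. On ladders, and on bounded-degree graphs with links of bounded range, the new rate identifies the best possible order of convergence. Its dependence on the graph is the square root of what symmetric weights achieve.

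Several limitations should be kept in mind. The constants have not been optimized, and the bounds in Table 1 separate only for large $n$. Theorem 3 is an existence result with a large radius $r$, and we give no efficient or distributed procedure for finding its partitions. Finally, the converse results of §2.2 use nonseparable costs. We have not determined the exact worst-case rate of a given nonsymmetric $W$ over separable costs alone.
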